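\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\nt}{\mathrm{n}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Limits of Adaptive Control for Constrained Systems with State-Dependent Uncertainties: A Dichotomy for Large Lipschitz Constants}
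\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a constrained system is easier to keep safe when its uncertainty is a fixed function of the state than when it is an arbitrary disturbance with the same range. We compare the robust safe set with the set of initial states from which some deterministic adaptive or learning controller enforces the constraints for every uncertainty with Lipschitz constant $L$. For control-affine nonlinear plants with compact constraints, the second set shrinks to the first as $L\to\infty$ if the plant has \emph{inertia}, meaning that it cannot travel a positive distance through states at which it could be held at rest. Force-driven mechanical systems have this property. For linear plants with matched uncertainties, convex constraints and enough input authority to cancel the uncertainty, we obtain a dichotomy in terms of the controllability indices. If there is one input, or all indices are at least two, adaptation enlarges the safe set by a factor of at most $1+O(L^{-1/6})$. For every other list of indices, there are plants for which the factor exceeds any prescribed number, for all $L$ at once. If, in this linear setting, the inputs and uncertainties are bounded by boxes, then cancelling the uncertainty and tightening the input constraints is worst-case optimal up to a factor $1+O(L^{-2/3})$, even among controllers that know the uncertainty.
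\end{abstract}

\section{Introduction}
The error in a plant model is often an unknown function of the state. The standard way to enforce constraints despite such an error is to bound its range and treat it as an adversarial disturbance. This step is widely regarded as conservative, because a fixed continuous function is a weaker opponent than a disturbance. It cannot jump, and it must repeat itself when the state returns to an earlier value. An adaptive controller could exploit both facts by estimating, probing and memorizing.

Zhao, Kolmanovsky and Hovakimyan \cite{zhao} combined an $\mathcal L_1$ adaptive controller with a reference governor (RG) for linear systems with matched state-dependent uncertainties. In their design, faster adaptation makes the tightening of the state constraints arbitrarily small. The tightening of the input constraints, however, tends to the worst-case bound on the uncertainty. This raises a question about all adaptive methods: \emph{can any controller guarantee the constraints from initial states at which the best robust controller cannot?} A small Lipschitz constant is strong prior information. We isolate the value of state dependence itself by letting the constant grow.

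\subsection{Related Work}
\noindent{\bf Robust approaches:} Robust RGs are reviewed in \cite{garone}. The largest set on which constraints can be enforced against all disturbances is the discriminating kernel of a differential game \cite{card}. This game is also used for unknown functions of the state, e.g., in \cite{fisac}, where it provides a sufficient condition for safety. The reduction of a linear game to a control problem by subtracting the disturbance set from the input set is due to Pontryagin \cite{pont}.

\noindent{\bf Adaptive and learning approaches:} Uncertainty compensation is combined with RGs in \cite{zhao} and with predictive control in \cite{tao}. Lipschitz bounds are refined from data in \cite{buj,yang}, and \cite{praj} learns the safe policies that are connected to an initial safe set. These results describe what particular schemes achieve once safe operation has begun. They do not bound the set of initial states from which an arbitrary scheme can guarantee safety.

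\noindent{\bf Fundamental limits:} Xie and Guo \cite{xie} determined how large a Lipschitz uncertainty can be stabilized in a scalar discrete-time system without constraints. We borrow their idea of defining the unknown function along the closed-loop trajectory. Saligrama \cite{sali} bounds the loss of a safe adaptive controller relative to one that knows the model, whereas our comparison is with the robust controller. A basic obstacle to that comparison is that continuous feedback strategies in differential games can be strictly weaker than discontinuous ones \cite{bara,ks,bryk}. Hence one cannot in general obtain a harmful uncertainty by smoothing the worst-case disturbance feedback.

\subsection{Contributions}
Firstly, for control-affine nonlinear plants with inertia and compact, possibly nonconvex, state constraints, we prove that the adaptive safe set converges to the robust one as the Lipschitz constant grows (Theorem~\ref{th:main}). The uncertainty that defeats a given controller can be chosen smooth. Secondly, for linear plants with matched uncertainties, convex constraints and enough authority for cancellation, we determine exactly which controllability indices force this convergence (Theorems~\ref{th:rank} and~\ref{th:dich}). Thirdly, for such plants with box bounds, we show that the limiting constraint tightening of \cite{zhao} is asymptotically unavoidable (Theorem~\ref{th:box}). To our knowledge, these results are new. Their scope is as follows.
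\begin{itemize}
\item The controllers may have exact measurements and unlimited memory and computing power. Theorems~\ref{th:main} and~\ref{th:rank} concern deterministic controllers without prior data. Theorem~\ref{th:box} has no such restriction.
\item The results concern guarantees over a whole class of uncertainties. They do not limit the benefit of adaptation for tracking, or for a particular benign uncertainty.
\item We do not claim that the exponents in the convergence rates are sharp.
\end{itemize}

Section~\ref{sec:prob} defines the two safe sets, and Section~\ref{sec:pre} introduces the tools. Section~\ref{sec:in} treats plants with inertia, and Section~\ref{sec:lin} treats linear plants. Section~\ref{sec:ex} gives two examples.

{\it Notations}: $\norm{\cdot}$ is the Euclidean or induced norm, and $\Omega(r)$ is the closed ball of radius $r$ about the origin. The symbols $\oplus$, $\ominus$ and $\co$ denote the Minkowski sum, the Pontryagin difference and the convex hull. The length of a set is its one-dimensional Hausdorff measure. All signals are measurable.

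\section{Problem Statement}\label{sec:prob}
Consider the plant and the constraints
\begin{equation}\label{eq:plant}
\dot x=F(x,u,w),\quad x(0)=x_0,\qquad x(t)\in\X\subset\R^n,\quad u(t)\in\cU,
\end{equation}
where the uncertain input $w$ takes values in $\W$.

\begin{assumption}\label{as:1}
The sets $\X,\cU,\W$ are nonempty and compact, and $\cU,\W$ are convex. The map $F$ is affine in $u$, bounded by $M\ge1$, and Lipschitz in $(x,w)$ with constant $\lambda\ge1$.
\end{assumption}

The safe sets below depend only on the values of $F$ on $\X^+\triangleq\X\oplus\Omega(1)$, so local bounds suffice. Known state-dependent bounds on the uncertainty can be built into $F$.

A \emph{strategy} is a map $\alpha$ from $\W$-valued to $\cU$-valued signals such that $w=w'$ a.e.\ on $[0,t]$ implies $\alpha(w)=\alpha(w')$ a.e.\ on $[0,t]$. The \emph{robust safe set} $\K$ consists of the initial states from which some strategy keeps $x(t)\in\X$ for all $t\ge0$ and all $w(\cdot)$.

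Now let $w=f(x)$, where $f$ is unknown and belongs to the class $\F(L)$ of $L$-Lipschitz maps $\R^n\to\W$.

\begin{definition}\label{def:ctrl}
A \emph{controller} for a class of uncertainties assigns to each $f$ in the class a $\cU$-valued input $u_f$, with trajectory $x_f$, subject to one condition: if $f'=f$ on $x_f([0,t])$, then $u_{f'}=u_f$ a.e.\ on $[0,t]$. The \emph{adaptive safe set} $\K(L)$ consists of the initial states such that, for all $\eta,T>0$, some controller ensures $\dist(x_f(t),\X)\le\eta$ for all $t\le T$ and all $f\in\F(L)$.
\end{definition}

\begin{remark}
Definition~\ref{def:ctrl} covers every well-posed deterministic scheme that learns about $f$ only at visited states. The tolerances $\eta$ and $T$ make our upper bounds on $\K(L)$ stronger. These bounds also apply to the class in \cite{zhao}, which is larger because it allows time dependence.
\end{remark}

We always have
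\begin{equation}\label{eq:easy}
\K\subset\K(L)\subset\X .
\end{equation}
For the first inclusion, feed a safe strategy with a sampled and held copy of $f(x(t))$. This signal is $LM$-Lipschitz in time, so Gronwall's inequality shows that the resulting state error on $[0,T]$ vanishes with the sampling period. The problem is to \emph{determine when $\K(L)$ converges to $\K$ as $L\to\infty$.}

We pay particular attention to the plant of \cite{zhao},
\begin{equation}\label{eq:lin}
\dot x=Ax+B(u+w),\qquad u,w\in\R^m .
\end{equation}

\begin{assumption}\label{as:2}
The matrix $B$ has rank $m$, and $A+BK_x$ is Hurwitz for some $K_x$. The sets $\X,\cU,\W$ are nonempty, compact and convex. For some $\mu>0$, $\Omega(\mu)\subset\X$ and $(-\W)\oplus\Omega(\mu)\subset\cU$.
\end{assumption}

\section{Overview and Preliminaries}\label{sec:pre}
\subsection{Overview of the Argument}
Outside $\K$, a disturbance can make a scalar function $V$ of the state grow until a constraint fails. A state never recurs while $V$ grows, which suggests that the disturbance can be recorded as a function of the state. The same principle underlies first-cycle games on finite graphs \cite{em}.

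The difficulty is that the disturbance has to switch between distant values. A continuous $f$ passes through intermediate values, at which the controller may be able to stop the plant or close a loop. In either case it is then safe forever. With inertia, the switches can be placed where $V$ is at a record level and the plant is certain to keep moving. Without inertia, stopping can succeed.

\subsection{Inertia}
Define the least possible speed and the set of rest states by
\[
\sigma(x)\triangleq\dist\big(0,\co F(x,\cU,\W)\big),\qquad \cZ\triangleq\{x\in\X^+:\sigma(x)=0\}.
\]

\begin{definition}
The plant has \emph{inertia} if every solution of $\dot x\in\co F(x,\cU,\W)$ meets $\cZ$ in a set of zero length. It is of \emph{second-order type} if there are $\kappa\ge1$ and a matrix $S$ with $\norm S\le1$ such that, on $\X^+$, $\zeta(x)\triangleq SF(x,u,w)$ does not depend on $(u,w)$ and
\begin{equation}\label{eq:so}
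\norm{x-x'}\le\kappa\big(\norm{S(x-x')}+\norm{\zeta(x)}+\norm{\zeta(x')}\big).
\end{equation}
\end{definition}

Every system $\ddot q=G(q,\dot q,u,w)$ is of second-order type, with $Sx=q$. Second-order type implies inertia. Indeed, $\norm\zeta\le\sigma$, so $\zeta=0$ on $\cZ$. Applying \eqref{eq:so} to pairs of times at which $x(t)\in\cZ$ gives $\norm{\dot x}\le\kappa\norm{S\dot x}=0$ at almost all such times.

\subsection{Escape Certificates}
\begin{definition}
Let $\Y=\X\oplus\Omega(\eta)$ with $0<\eta\le1$. An \emph{escape certificate} on $\Y$ consists of a $1$-Lipschitz function $V:\R^n\to\R$, a level $v_0$, and numbers $0<h\le\epsilon\le1$ with the following property. For each $x\in\Y$ with $V(x)\ge v_0$ there are $p\in\Omega(1)$ and $w\in\W$ such that
\begin{align}
p^\top F(x',u,w)&\ge2\epsilon,\label{eq:c1}\\
V(x')&\ge V(x)+p^\top(x'-x)-\tfrac{\epsilon}{M}\norm{x'-x}\label{eq:c2}
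\end{align}
for all $u\in\cU$ and all $x'\in\Y$ with $\norm{x'-x}\le Mh$.
\end{definition}

The next two lemmas supply certificates. They use standard dynamic programming and extremal aiming arguments \cite{ks,clss}, and are proved in the Appendix. Define the discounted robust violation
\begin{equation}\label{eq:J}
J(x_0)\triangleq\inf_\alpha\sup_{w(\cdot)}\sup_{t\ge0}e^{-\lambda t}\min\{1,\dist(x(t),\X)\}.
\end{equation}

\begin{lemma}\label{lem:nl}
Under Assumption~\ref{as:1}, $J$ is $1$-Lipschitz and $\K=\{J=0\}$. For each $s\in(0,1]$ there is an escape certificate on $\X\oplus\Omega(s/4)$ with $V\ge J$, $v_0=s$, $\epsilon=s/4$ and $h=\epsilon^2/M^2$.
\end{lemma}

For the linear plant, let
\[
\cH(x,p)\triangleq p^\top Ax+\min_{u\in\cU}p^\top Bu+\max_{w\in\W}p^\top Bw .
\]
A \emph{limiting gradient} at $x$ is a limit of gradients at points converging to $x$. For a finite convex function, the subdifferential is the convex hull of the limiting gradients \cite[Theorem~25.6]{rock}.

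\begin{lemma}\label{lem:lin}
Under Assumption~\ref{as:2}, there are $C_0>0$ and a convex, globally Lipschitz function $V:\R^n\to[0,\infty)$ with $V(0)=0$ such that:
\begin{itemize}
\item[(a)] if $V(x)<s$, then $x\in(1+C_0s)\K$;
\item[(b)] if $\dist(x,\X)<V(x)$, then $\cH(x,p)\ge V(x)/(2C_0\norm x)$ for every limiting gradient $p$ of $V$ at $x$.
\end{itemize}
\end{lemma}

\section{Limits of Adaptation for Plants with Inertia}\label{sec:in}
Let $\cS(\rho)$ be the class of $C^\infty$ maps $f:\R^n\to\W$ with $\norm{D^jf}\le C_j\rho^{-j}$ for all $j\ge1$. The constants $C_j$ depend only on $j$, $n$ and $\W$, and are fixed in Step~4 below. The following lemma converts a certificate into a fixed smooth uncertainty.

\begin{lemma}\label{lem:real}
Suppose that Assumption~\ref{as:1} holds, the plant has inertia, and $(V,v_0,\epsilon,h)$ is an escape certificate on $\Y$. Then there is $\rho>0$ with the following property. For every $x_0\in\X$ with $V(x_0)\ge v_0$ and every controller for $\cS(\rho)$, some $f\in\cS(\rho)$ drives the state to $\partial\Y$ by time $1+4\diam(\Y)/\epsilon$. For a plant of second-order type, one can take $\rho=c\,\epsilon^4h^2$, where $c>0$ depends only on $M$, $\lambda$ and $\kappa$.
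\end{lemma}

\begin{proof}
For a plant of second-order type, first replace $h$ by $h/(2\kappa\lambda M)$. Let $\Delta=\epsilon h/4$. A speed threshold $z\in(0,\Delta]$ will be fixed in Step~2. Set
\[
\tau=\frac{z}{2\lambda M},\qquad \delta=\frac{\epsilon^2\tau}{4M^2},\qquad \rho=\frac{z\delta}{2},
\]
so that $\rho\le\delta\le\tau$ and $4M\delta<\Delta$. Fix a smooth $\varphi:\R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$.

\emph{Step 1: A rule for $w$.} The run is divided into phases. Phase $k$ starts at time $t_k$ in state $x_k$, with $t_0=0$ and
\[
V_k\triangleq V(x_k)=\max_{t\le t_k}V(x(t))\ge v_0 .
\]
For $k\ge1$ we also have $\sigma(x_k)\ge z$. Let $(p_k,w_k)$ be given by the certificate at $x_k$. For $k\ge1$, let $n_k$ be the unit vector along the minimum-norm element of $\co F(x_k,\cU,\W)$, and define
\[
\theta_k(x)=n_k^\top(x-x_k)/\rho,\qquad g_k(x)=w_{k-1}+\varphi(\theta_k(x))\,(w_k-w_{k-1}).
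\]
Since $n_k^\top F(x_k,u,w)\ge z$ for all $u$ and $w$, every trajectory through $x_k$ at time $t_k$ satisfies
\begin{equation}\label{eq:clock}
\frac{d}{dt}\theta_k(x(t))\ge\frac{z-\lambda M\tau}{\rho}=\frac1\delta\qquad\text{for }|t-t_k|\le\tau .
\end{equation}

Phase $k\ge1$ begins with a \emph{ramp}, on which $w=g_k(x)$, until $\theta_k=1$. By \eqref{eq:clock}, the ramp lasts at most $\delta$. It is followed by a \emph{hold}, on which $w=w_k$. Phase $0$ consists of a hold only. The phase ends at the first time $t$ at which
\begin{equation}\label{eq:end}
V(x(t))=\max_{t'\le t}V(x(t')),\qquad V(x(t))\ge V_k+\Delta,\qquad \sigma(x(t))\ge z .
\end{equation}
The whole run stops when the state reaches $\partial\Y$. Each input applied after $t_k$ yields, under this rule, a trajectory for phase $k$, which we call a \emph{continuation}.

Note that $2\epsilon\le M$ by \eqref{eq:c1}. For $t\le t_k+h$, the certificate gives
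\begin{align}
V(x(t))&\ge V_k+\epsilon(t-t_k)-2M\delta &&\text{on a continuation},\label{eq:low}\\
\norm{x(t)-x(t')}&\ge2\epsilon(t-t') &&\text{for $t'\le t$ on its hold}.\label{eq:hold}
\end{align}
Since $V_k$ is a record value and the ramp is short, we also have
\begin{equation}\label{eq:up}
V(x(t))\le V_k+M\delta\qquad\text{from time $0$ to the end of ramp $k$}.
\end{equation}

\emph{Step 2: Every continuation ends within time $h$.} Suppose that one does not. By \eqref{eq:low}, $V$ reaches $V_k+2\Delta$ by time $t_k+h$. The first passage times of the levels in $[V_k+\Delta,V_k+2\Delta]$ lie on the hold and satisfy the first two conditions in \eqref{eq:end}. Hence $\sigma<z$ at all of them. We choose $z$ so that this is impossible.

In the general case, we claim that for small $z$, no trajectory in $\Y$ of duration $h$ has the property that $\{V(x(t)):\sigma(x(t))<z\}$ contains a closed interval of length $\Delta$. Otherwise, take such trajectories for a sequence $z\to0$. A subsequence converges uniformly to a solution of $\dot x\in\co F(x,\cU,\W)$, and the intervals converge as well. Since $\sigma$ is continuous, $V$ maps the points of this solution in $\cZ$ onto a set containing an interval of length $\Delta$. As $V$ is $1$-Lipschitz, these points form a set of length at least $\Delta$, which contradicts inertia.

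For a plant of second-order type, take $z=\Delta/(8\kappa)$. Let $t'<t$ be the first passage times of $V_k+\Delta$ and $V_k+2\Delta$, and let $D=\norm{x(t)-x(t')}\ge\Delta$. On $[t',t]$ we have $\norm\zeta\le z+\lambda Mh\le\epsilon/\kappa$. Thus \eqref{eq:so} and \eqref{eq:hold} give
\[
D\le\epsilon(t-t')+2\kappa z\le D/2+\Delta/4,
\]
which contradicts $D\ge\Delta$. With this $z$, $\rho=\epsilon^2z^2/(16\lambda M^3)$ has the stated form.

\emph{Step 3: The rule is consistent.} Fix the run up to $t_k$. Consider all visits made by this run and by \emph{all} continuations in phase $k$. Attach to each visit the formula in force there, namely $g_j$ on ramp $j$ and the constant $w_j$ on hold $j$. We claim that if two visits $(t,x)$ and $(t',x')$ satisfy $\norm{x-x'}\le\delta$, then their formulas agree on the intersection of the open balls of radius $\rho/3$ about $x$ and $x'$.

By induction on $k$, we may assume that $(t,x)$ lies on a continuation. If both visits lie on holds of phase $k$, the claim is clear. Otherwise $k\ge1$ and, after exchanging the visits if necessary, $(t',x')$ lies on the fixed run or on a ramp of phase $k$. Then \eqref{eq:low} and \eqref{eq:up} imply
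\[
t-t_k\le4M\delta/\epsilon\le\tau,\qquad\text{and hence}\qquad\norm{x'-x_k}\le5M^2\delta/\epsilon .
\]
Moreover, $V(x')\ge V_k-3M\delta>V_{k-1}+M\delta$. By \eqref{eq:up} for phase $k-1$, the visit $(t',x')$ therefore lies on hold $k-1$ or on ramp $k$. In the first case, \eqref{eq:hold} for phase $k-1$ gives
\[
t_k-t'\le5M^2\delta/(2\epsilon^2)\le\tau .
\]
Thus both visits occur within time $\tau$ of $t_k$, where \eqref{eq:clock} applies. If either lies on hold $k-1$, then $\theta_k\le0$ there, so $g_k=w_{k-1}$ on its ball. If either lies on hold $k$, then $\theta_k\ge1$ there, so $g_k=w_k$ on its ball. Each of the two formulas therefore equals $g_k$ on its own ball, which proves the claim.

\emph{Step 4: Construction of $f$.} Let $\Gamma_k$ be the set of states visited in Step~3. The attached formulas define a single smooth $\W$-valued map $G$ on the open $\rho/3$-neighborhood of $\Gamma_k$. Let $\chi$ be the indicator function of the $\rho/6$-neighborhood of $\Gamma_k$, convolved with a standard mollifier of radius $\rho/12$. Define
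\[
f_k=\chi G+(1-\chi)w_0 .
\]
This map is $\W$-valued by convexity and equals $G$ on $\Gamma_k$. Its $j$th derivative is bounded by $C_j\rho^{-j}$, with $C_j$ depending only on $j$, $n$ and $\W$. Hence $f_k\in\cS(\rho)$.

Apply the controller to $f_0,f_1,\dots$ in turn. Since $f_k=f_{k-1}$ on the run up to $t_k$, the closed loop under $f_k$ reproduces that run. After $t_k$, the continuation generated by the controller's input solves \eqref{eq:plant} with $w=f_k(x)$. By uniqueness, it is the closed-loop trajectory, and it supplies the run up to $t_{k+1}$. Each completed phase raises $V$ by at least $\Delta$, so there are at most $\diam(\Y)/\Delta$ of them. Every phase lasts at most $h$. The last $f_k$ thus drives the state to $\partial\Y$ by the stated time.
\end{proof}

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{as:1} holds and the plant has inertia. Then, for every $s\in(0,1]$, there is $L$ such that $\K\subset\K(L)\subset\{x\in\X:J(x)<s\}$. In particular,
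\[
\bigcap_{L>0}\K(L)=\K ,
\]
and every neighborhood of $\K$ contains $\K(L)$ for all large $L$. For a plant of second-order type, there is $C$ such that $\K(L)\subset\{J\le CL^{-1/8}\}$ for all $L\ge1$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:real} to the certificate in Lemma~\ref{lem:nl}, and let $L\ge C_1/\rho$. Then $\cS(\rho)\subset\F(L)$. From any $x_0\in\X$ with $J(x_0)\ge s$, every controller can be driven to distance $s/4$ from $\X$ within a fixed time. Hence $x_0\notin\K(L)$. The limit statements follow from \eqref{eq:easy}, the identity $\K=\{J=0\}$, the continuity of $J$ and the compactness of $\X$. For second-order type, $\rho$ is proportional to $s^8$, which gives the rate.
\end{proof}

\begin{remark}
The proof uses only smooth uncertainties. The same limit therefore holds if $L$ bounds any fixed number of derivatives of $f$. There is also an exact consequence: for a plant with inertia, a deterministic controller that is safe for all smooth $\W$-valued $f$ can exist only if $x_0\in\K$. In the absence of a quantitative regularity bound, treating the uncertainty as a disturbance loses no initial states.
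\end{remark}

\section{Linear Plants with Matched Uncertainties}\label{sec:lin}
In this section, constants depend on $A,B,\X,\cU,\W$, but not on $L$.

\subsection{A Rank Condition}
\begin{theorem}\label{th:rank}
Suppose that Assumption~\ref{as:2} holds and $\operatorname{rank}[B\ \ AB]=2m$. Then there is $C$ such that
\[
\K\subset\K(L)\subset(1+CL^{-1/6})\K\qquad\text{for all }L\ge1 .
\]
\end{theorem}

\begin{proof}
Let $S$ be the orthogonal projector onto $(\operatorname{im}B)^\perp$, so that $\zeta(x)=SAx$. The rank condition says that $x\mapsto(Sx,SAx)$ is injective. The plant is therefore of second-order type.

Let $V$ be as in Lemma~\ref{lem:lin}, with Lipschitz constant $\Lambda$. Take $x_0\in\K(L)$ with $s=V(x_0)>0$, and note that $s\le\max_\X V$. Let $\Y=\X\oplus\Omega(\min\{1,s\}/2)$. For $x\in\Y$ with $V(x)\ge s$, choose a limiting gradient $p$ and a maximizer $w$ of $p^\top Bw$ over $\W$. By Lemma~\ref{lem:lin}(b), there is a constant $c>0$ with
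\[
p^\top\big(Ax'+B(u+w)\big)\ge cs-\Lambda\norm A\norm{x'-x}\qquad\text{for all }x'\text{ and all }u\in\cU .
\]
Convexity gives \eqref{eq:c2}. Thus $V/\Lambda$ is an escape certificate at level $s/\Lambda$, with $\epsilon$ and $h$ both proportional to $s$. Lemma~\ref{lem:real} applies with $\rho$ proportional to $s^6$. Since $x_0\in\K(L)$, we must have $L<C_1/\rho$, so $s=O(L^{-1/6})$. Lemma~\ref{lem:lin}(a) completes the proof.
\end{proof}

\subsection{Optimality of Cancellation and Constraint Tightening}
Let $\cU_\nt\triangleq\cU\ominus(-\W)$. Let $\K_\nt$ be the set of initial states from which the nominal plant $\dot x=Ax+Bv$ can be kept in $\X$ with $v(t)\in\cU_\nt$. The cancelling input $u=v-w$ shows that $\K_\nt\subset\K$. Consider the condition
\begin{equation}\label{eq:sum}
\cU=\cU_\nt\oplus(-\W).
\end{equation}
Under Assumption~\ref{as:2}, it holds whenever $\cU$ and $\W$ are products of intervals, and in particular when $m=1$. That cancellation is optimal against disturbances under \eqref{eq:sum} is classical in linear differential games. The next theorem shows that one fixed Lipschitz function is almost as harmful as all disturbances together.

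\begin{theorem}\label{th:box}
Suppose that Assumption~\ref{as:2} and \eqref{eq:sum} hold. There is $C$ such that, for each $L\ge1$, a single $f\in\F(L)$ has the following property. For every $x_0\notin(1+CL^{-2/3})\K_\nt$ there are $\eta,T>0$ such that every $\cU$-valued input gives $\dist(x(t),\X)\ge\eta$ at some $t\le T$. Consequently,
\[
\K_\nt\subset\K\subset\K(L)\subset(1+CL^{-2/3})\K_\nt .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:lin} with $(\c  U_\nt,\{0\})$ in place of $(\cU,\W)$, and call the resulting function $V$. The corresponding Hamiltonian
\[
\cH_\nt(x,p)=p^\top Ax+\min_{v\in\cU_\nt}p^\top Bv
\]
is concave in $p$. Hence part (b) of the lemma holds for all subgradients of $V$.

Let $\delta=L^{-2/3}$ and define the following variant of the Moreau envelope:
\[
\tilde V(x)=\min_{y\in\R^n,\,w\in\W}\Big\{V(y)+\frac{\norm{x-y-\delta Bw}^2}{2\delta}+\frac{\delta^2}{2}\norm w^2\Big\}.
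\]
The minimizer $(y,w)$ is unique, and we set $f(x)=w$. The convex function $\tilde V$ is continuously differentiable, with gradient $p=(x-y-\delta Bw)/\delta$. The optimality conditions are
\begin{equation}\label{eq:kkt}
p\in\partial V(y),\qquad B^\top p-\delta w\in N_\W(w),
\end{equation}
where $N_\W$ is the normal cone.

For two points $x,x'$, write $\bar x=x-x'$, and likewise for the other variables. Then $\bar x=\bar y+\delta B\bar w+\delta\bar p$. Monotonicity of the two relations in \eqref{eq:kkt} gives
\[
\bar p^\top\bar x\ge\delta^2\norm{\bar w}^2+\delta\norm{\bar p}^2\ge2\delta^{3/2}\norm{\bar p}\norm{\bar w}.
\]
If $\bar p=0$, the first inequality gives $\bar w=0$. Otherwise $\norm{\bar w}\le\norm{\bar x}/(2\delta^{3/2})$. Thus $f\in\F(L)$.

Since $p$ and $w$ are uniformly bounded, there is $c_1$ such that $\norm{x-y}\le c_1\delta$ and any two of $V(x)$, $V(y)$, $\tilde V(x)$ differ by at most $c_1\delta$. By \eqref{eq:kkt}, $w$ maximizes $p^\top Bw-\delta\norm w^2/2$ over $\W$, so it maximizes $p^\top Bw$ up to $O(\delta)$. Using \eqref{eq:sum}, we obtain a constant $c_2$ with
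\begin{equation}\label{eq:dV}
p^\top\big(Ax+B(u+f(x))\big)\ge\cH_\nt(y,p)-c_2\delta\qquad\text{for all }u\in\cU .
\end{equation}

We may assume $x_0\in\X$. By Lemma~\ref{lem:lin}(a), $s\triangleq V(x_0)\ge C\delta/C_0$. Take $C$ large enough that $s\ge8c_1\delta$, so that $\tilde V(x_0)\ge7s/8$. While $\tilde V(x)\ge3s/4$ and $\dist(x,\X)\le s/4$, we have $V(y)\ge5s/8>\dist(y,\X)$, and $y$ lies in a fixed bounded set. Lemma~\ref{lem:lin}(b) and \eqref{eq:dV} then give
\[
\frac{d}{dt}\tilde V(x(t))\ge c_3s-c_2\delta\ge c_3s/2
\]
for a constant $c_3>0$, after increasing $C$ if necessary. As $\tilde V$ is bounded on $\X\oplus\Omega(s/4)$, the distance from $\X$ reaches $s/4$ within a time that does not depend on the input.
\end{proof}

\begin{remark}
For box bounds, the tightened constraint sets of \cite{zhao} tend to $\X$ and $\cU_\nt$ as adaptation becomes fast. Theorem~\ref{th:box} shows that this tightening is asymptotically necessary, even for randomized controllers and for controllers that are given $f$. A particular governor may still use only part of $\K_\nt$, but that loss belongs to the nominal design.
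\end{remark}

\subsection{The Dichotomy}
For a controllable pair, $\operatorname{rank}[B\ \ AB]=2m$ exactly when every controllability index is at least two. We now show that, apart from single-input plants, no other list of indices forces convergence.

\begin{theorem}\label{th:dich}
Fix a list $k_1,\dots,k_m\ge1$ of controllability indices.
\begin{itemize}
\item[(i)] Suppose that $m=1$ or $\min_jk_j\ge2$. Then every controllable plant \eqref{eq:lin} with these indices that satisfies Assumption~\ref{as:2} has $\K(L)\subset(1+O(L^{-1/6}))\K$.
\item[(ii)] Otherwise, for every $N\ge1$, there are a controllable plant \eqref{eq:lin} with these indices, polytopes satisfying Assumption~\ref{as:2}, and a state $x_0\notin N\K$ with the following property. A single controller, independent of $L$, satisfies the constraints from $x_0$ exactly and for all time, for every Lipschitz $f:\R^n\to\W$.
\end{itemize}
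\end{theorem}

\begin{proof}
Part (i) follows from Theorems~\ref{th:rank} and~\ref{th:box}. For (ii), it suffices to treat the indices $(1,k)$. Further indices can be added as decoupled integrator chains that have no uncertainty and start at the origin.

Let the state be $(\xi,y,\dot y,\dots,y^{(k-1)})$, and consider
\[
\dot\xi=a_1,\qquad y^{(k)}=\gamma(a_2-a_1),\qquad
a_1=u_1+w_1+y+\xi,\qquad a_2=u_2+w_2+y-\xi,
\]
where $\gamma>0$ is chosen below. This plant has indices $(1,k)$. With $\mu=1/(3N)$, let
\[
\X=[-1,1]^{k+1},\qquad\cU=[-1-\mu,3]^2,\qquad\W=\{(\omega,-\omega):|\omega|\le1\}.
\]
Assumption~\ref{as:2} holds. Let $x_0$ have $\xi=-1$, $y=1$ and all other entries zero.

\emph{The adaptive controller.} Write $f(x)=(\omega(x),-\omega(x))$ and $e=\omega(x)+\xi$, and apply
\[
u_1=|e|-e-1,\qquad u_2=|e|+e-1 .
\]
Then $a_1=a_2$, so $y\equiv1$ and $\dot\xi=|e|$. Along this line, $e$ is a Lipschitz function of $\xi$ that is nonpositive at $\xi=-1$ and nonnegative at $\xi=1$. It therefore has a zero in $[-1,1]$, which $\xi(t)$ cannot cross. Thus $x(t)\in\X$, $|e|\le2$ and $u(t)\in[-1,3]^2$ for all $t\ge0$.

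\emph{Failure of every robust strategy.} Start from $x_0/N$, where $\xi=-1/N$ and $y=3\mu$. Given a strategy, apply $\omega=-1$ until the first time $t_1\le\infty$ at which $\xi=0$, and apply $\omega=1$ afterwards. Suppose that the constraints always hold. Define
\[
P(t)=\mu\frac{t^k}{k!}-\Big(2+\frac9\mu\Big)\frac{t^{k-1}}{(k-1)!}.
\]
This polynomial is bounded below on $[0,\infty)$ and tends to infinity. Choose $\gamma$ such that $\gamma P>-\mu$ on $[0,\infty)$.

Consider any initial time interval on which $y\ge2\mu$. Before $t_1$, we have $a_2\ge y-\mu-\xi\ge\mu$. Since $y^{(k)}=\gamma(a_2-\dot\xi)$, it follows that
\[
y^{(k-1)}(t)-y^{(k-1)}(0)\ge\gamma(\mu t-1).
\]
After $t_1$, we have $\dot\xi\ge y-\mu+\xi\ge\mu+\xi$. As $\xi\le1$, the interval cannot extend beyond $t_1+1/\mu$. Also $|a_2-a_1|\le9$. Throughout the interval, therefore,
\[
y^{(k-1)}(t)-y^{(k-1)}(0)\ge\gamma(\mu t-2-9/\mu).
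\]
Integrating $k-1$ times gives $y(t)\ge3\mu+\gamma P(t)>2\mu$. By continuity, the interval can be taken to be $[0,\infty)$. This forces $t_1=\infty$ and $y(t)\to\infty$, which contradicts the constraints. Hence $x_0/N\notin\K$.
\end{proof}

\begin{remark}
In part (ii), the controller moves along a line of rest states until the uncertainty takes the value at which the plant stops. A disturbance can jump over that value, but a continuous function of the state cannot. The construction uses the time invariance of $f$.
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{The Flight Control Model}
The F-16 model in \cite{zhao} has three states and two inputs, so the rank condition fails. Its input and uncertainty bounds are the boxes $\cU=[-25,25]\times[-22,22]$ and $\W=[-2.4,2.4]\times[-0.9,0.9]$. Theorem~\ref{th:box} therefore applies, with $\cU_\nt=[-22.6,22.6]\times[-21.1,21.1]$. As the assumed Lipschitz constant grows, the guaranteed flight envelope of the best controller tends to that of the nominal model with these deflection limits. The theorem does not rule out a sizable gain for the small Lipschitz constants used in that paper's simulation.

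\subsection{The Role of Ignorance}
Under inertia alone, the harmful uncertainty may have to depend on the controller. Consider
\[
\dot r=1-r,\qquad\dot q=v,\qquad\dot v=a(r)u+b(r)w,\qquad x_0=0,
\]
with $\cU=\W=[-1,1]$ and $\X=[-10,10]^3$. Choose Lipschitz functions $a,b\ge0$ such that $a(r(t))$ and $b(r(t))$ have unit time integrals and are supported in $[0,1]$ and $[1,2]$, respectively. The plant is of second-order type, with $Sx=(r,q)$. A trajectory stays in $\X$ forever exactly when $v(2)=0$.

A disturbance can ensure $|v(2)|\ge1$ by matching the sign of $v(1)$. Hence $x_0\notin\K$, and $x_0\notin\K(L)$ for large $L$ by Theorem~\ref{th:main}. Now fix any Lipschitz $f$ and apply a constant input $u$. Then $v(2)$ is continuous in $u$ and lies in $[u-1,u+1]$, so it vanishes for some $u\in\cU$. This is a scalar instance of the fixed-point effect in \cite{bara}. Thus every uncertainty in the class admits a safe trajectory, but no controller that has to learn the uncertainty is safe for all of them.

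\section{Conclusion}
For plants with inertia, state dependence without a quantitative regularity bound gives deterministic controllers no additional guaranteed initial states. For linear plants satisfying Assumption~\ref{as:2}, the controllability indices determine whether this must be so. When the index condition fails, the gain can be arbitrarily large. With box bounds, cancellation and constraint tightening are asymptotically optimal whatever the indices.

Three questions remain open: the sharp convergence rates, the exact limit of $\K(L)$ when both inertia and \eqref{eq:sum} fail, and whether randomized controllers with high-probability guarantees can do better when \eqref{eq:sum} fails.

\begin{thebibliography}{99}
\bibitem{zhao} P.~Zhao, I.~Kolmanovsky, and N.~Hovakimyan, ``Integrated adaptive control and reference governors for constrained systems with state-dependent uncertainties,'' arXiv:2208.02985, 2022.
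\bibitem{garone} E.~Garone, S.~Di~Cairano, and I.~Kolmanovsky, ``Reference and command governors for systems with constraints: A survey on theory and applications,'' {\em Automatica}, vol.~75, pp.~306--328, 2017.
\bibitem{card} P.~Cardaliaguet, ``A differential game with two players and one target,'' {\em SIAM Journal on Control and Optimization}, vol.~34, no.~4, 1996.
\bibitem{fisac} J.~F. Fisac, A.~K. Akametalu, M.~N. Zeilinger, S.~Kaynama, J.~Gillula, and C.~J. Tomlin, ``A general safety framework for learning-based control in uncertain robotic systems,'' {\em IEEE Transactions on Automatic Control}, vol.~64, no.~7, 2019.
\bibitem{pont} L.~S. Pontryagin, ``Les jeux diff\'erentiels lin\'eaires,'' in {\em Actes du Congr\`es International des Math\'ematiciens}, vol.~1, pp.~163--171, 1970.
\bibitem{tao} R.~Tao, P.~Zhao, I.~Kolmanovsky, and N.~Hovakimyan, ``Robust adaptive MPC using uncertainty compensation,'' arXiv:2309.13743, 2023.
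\bibitem{buj} M.~Bujarbaruah, S.~H. Nair, and F.~Borrelli, ``A semi-definite programming approach to robust adaptive MPC under state dependent uncertainty,'' in {\em European Control Conference}, pp.~960--965, 2020.
\bibitem{yang} Y.~Yang, Z.~Zheng, and S.~E. Li, ``On the equilibrium between feasible zone and uncertain model in safe exploration,'' arXiv:2602.00636, 2026.
\bibitem{praj} M.~Prajapat, J.~K\"ohler, M.~N. Zeilinger, and A.~Krause, ``Safe and near-optimal control with online dynamics learning,'' arXiv:2509.16650, 2025.
\bibitem{xie} L.-L. Xie and L.~Guo, ``How much uncertainty can be dealt with by feedback?'' {\em IEEE Transactions on Automatic Control}, vol.~45, no.~12, 2000.
\bibitem{sali} V.~Saligrama, ``When can safe controllers adapt? Information before commitment,'' arXiv:2607.16895, 2026.
\bibitem{bara} N.~N. Barabanova and A.~I. Subbotin, ``On continuous evasion strategies in game problems on the encounter of motions,'' {\em Journal of Applied Mathematics and Mechanics}, vol.~34, 1970.
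\bibitem{ks} N.~N. Krasovskii and A.~I. Subbotin, {\em Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{bryk} S.~A. Brykalov, ``Continuous feedback in some differential games,'' IIASA Interim Report IR-01-042, 2001.
\bibitem{em} A.~Ehrenfeucht and J.~Mycielski, ``Positional strategies for mean payoff games,'' {\em International Journal of Game Theory}, vol.~8, 1979.
\bibitem{clss} F.~H. Clarke, Y.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' {\em IEEE Transactions on Automatic Control}, vol.~42, no.~10, 1997.
\bibitem{rock} R.~T. Rockafellar, {\em Convex Analysis}. Princeton University Press, 1970.
\end{thebibliography}

\appendix
\subsection{Proof of Lemma~\ref{lem:nl}}
\begin{proof}
Under the same signals $u$ and $w$, the distance between two trajectories grows by at most the factor $e^{\lambda t}$. Hence $J$ is $1$-Lipschitz. The strategies form a closed subset of a product of weak-$*$ compact sets of inputs. Since $F$ is affine in $u$, each $x(t)$ depends continuously on the input in that topology. The payoff in \eqref{eq:J} is thus lower semicontinuous in $\alpha$, so the infimum is attained and $\K=\{J=0\}$.

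Let $\epsilon=s/4$ and
\[
V(x)=\max_y\Big\{J(y)-\frac{\norm{y-x}^2}{2\epsilon}\Big\}.
\]
Then $V\ge J$, and $V$ is $1$-Lipschitz. Take $x\in\X\oplus\Omega(\epsilon)$ with $V(x)\ge s$, a maximizer $y$, and $p=(y-x)/\epsilon$. For all $y'$ and $x'$,
\begin{align}
J(y')&\le J(y)+p^\top(y'-y)+\norm{y'-y}^2/(2\epsilon),\label{eq:sup}\\
V(x')&\ge V(x)+p^\top(x'-x)-\norm{x'-x}^2/(2\epsilon).\label{eq:sub}
\end{align}
Since $J$ is $1$-Lipschitz, \eqref{eq:sup} gives $\norm p\le1$. Hence $\norm{y-x}\le\epsilon$ and $\dist(y,\X)\le s/2<s\le J(y)$. We claim that
\begin{equation}\label{eq:ham}
\max_{w\in\W}\min_{u\in\cU}p^\top F(y,u,w)\ge\lambda J(y).
\end{equation}

Suppose not. By compactness, there are $a>0$ and a finite-valued Borel map $u(w)$ with $p^\top F(y,u(w),w)\le\lambda J(y)-a$ for all $w\in\W$. Start from $y$ and apply $u(w(t))$ for a short time $\tau$. By \eqref{eq:sup},
\[
e^{-\lambda\tau}J(x(\tau))\le J(y)-a\tau+O(\tau^2)
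\]
uniformly in $w(\cdot)$. During this time, $\dist(x(t),\X)\le s/2+M\tau$. Continue with a strategy that is $a\tau/2$-optimal from $x(\tau)$. For small $\tau$, the worst-case payoff is strictly below $J(y)$, a contradiction.

Let $w$ attain the maximum in \eqref{eq:ham}. If $\norm{x'-x}\le Mh=\epsilon^2/M$, then $\norm{x'-y}\le2\epsilon$, and so $p^\top F(x',u,w)\ge\lambda(s-2\epsilon)\ge2\epsilon$. This is \eqref{eq:c1}, and \eqref{eq:sub} gives \eqref{eq:c2}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lin}}
\begin{proof}
Consider the auxiliary plant $\dot{\tilde x}=A\tilde x+B(u+w)+d$ with $\tilde x(0)=x$, in which a strategy chooses both $u\in\cU$ and $d\in\R^n$. Define
\[
V(x)=\inf_\alpha\sup_{w(\cdot)}\ \operatorname*{ess\,sup}_{t\ge0}\ \max\{\dist(\tilde x(t),\X),\norm{d(t)}\}.
\]
Taking convex combinations of strategies shows that $V$ is convex, and clearly $V=0$ on $\K$. The choice $u=-w$, $d=-Ax$ gives $V(x)\le\max\{1,\norm A\}\norm x$. A nonnegative convex function with this bound is globally Lipschitz.

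(a) Take a strategy with payoff below $s$, and let $\dot e=(A+BK_x)e-d$ with $e(0)=0$. Then $\norm{e(t)}\le cs$ for a constant $c$. Let $\beta=1/(1+C_0s)$. The function $\beta(\tilde x+e)$ solves \eqref{eq:lin} from $\beta x$, with the same $w$ and with the causal input
\[
\beta u+(1-\beta)\Big(-w+\frac{K_xe}{C_0s}\Big).
\]
This input lies in $\cU$ if $C_0\mu\ge c\norm{K_x}$. The state lies in $\beta\X\oplus(1-\beta)\Omega((1+c)/C_0)$, which is contained in $\X$ if $C_0\mu\ge1+c$. For such $C_0$, we have $\beta x\in\K$.

(b) By continuity, it suffices to consider a point $x$ at which $V$ is differentiable, with gradient $p$. Let $s=V(x)>0$. By (a), $V$ vanishes at $x/(1+2C_0s)$. Convexity then gives $s\le2C_0s\norm p\norm x$, so
\[
\norm p\ge1/(2C_0\norm x).
\]
It remains to show that $\cH(x,p)\ge s\norm p$. If this fails, choose $s'$ with $\dist(x,\X)<s'<s$ and $\cH(x,p)<s'\norm p$. For a short time $\tau$, apply $d=-s'p/\norm p$ and a minimizer $u$ of $p^\top Bu$ over $\cU$. Uniformly in $w(\cdot)$, the state stays within $s'$ of $\X$, and
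\[
V(\tilde x(\tau))\le s-\tau\big(s'\norm p-\cH(x,p)\big)+o(\tau).
\]
Continuing with a nearly optimal strategy gives a worst-case payoff strictly below $s$, which contradicts $V(x)=s$.
\end{proof}

\end{document}
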